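# Above the Plateau: Kostant's Cascade and the Largest Gradients of Quantum Ansätze

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Lie algebra supported ansatz (LASA), Fontana et al. expressed the gradient variance through three norms: those of the state, the generator and the observable. We ask how large the same gradient can be, and how often it is large. We prove that its exact maximum is a cubic sum over Kostant's cascade of orthogonal roots, in which the dimension of the dynamical Lie algebra (DLA) does not appear. This holds for every DLA with no ideal of type $E_7$ or $E_8$. For those two types we obtain it only within a factor of two. The formula determines the convex hull of the commutators of two adjoint orbits, and sharpens the known majorization for commutators of real skew-symmetric matrices. For simple DLAs we also determine every Haar moment of the gradient up to universal constants, and with them its tails. Finally, we evaluate both results for the quantum compound ansatz.

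## I. Introduction

Variational quantum algorithms are usually trained by following the gradient of an expectation value. They meet a barren plateau (BP) when the variance of this gradient is exponentially small in the number of qubits [1]. Following a conjecture in Ref. [2], Fontana et al. [3] and Ragone et al. [4] explained BPs through the DLA of the circuit. Later work has extended their variance formulae to general observables [5–7].

The formula of Ref. [3] has a feature that formulae for the cost do not share. It involves a third operator, the generator of the differentiated gate, on an equal footing with the state and the observable. It remembers only one norm of each. It therefore cannot tell a uniformly flat landscape from one with rare steep regions. Gaussian and Wishart limit theorems [8, 9] describe the bulk of the distribution in large dimension, but do not determine its extremes.

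In this work we determine what the variance leaves open. The largest gradient depends on the three operators only through their values on a canonical family of orthogonal roots, Kostant's cascade [10]. In the unitary case this amounts to a commutator inequality of Massey, Stojanoff and Zárate [11]. That inequality is not sharp for the orthogonal algebras, which include the DLAs of matchgate circuits and of the $\mathrm{SO}(n)$ compound ansatz. We then find the order of all moments between the variance and the maximum, for arbitrary spectra and in every dimension.

## II. Results

### A. General Framework

Let $G$ be a compact connected Lie group with Lie algebra $\mathfrak g$, and let $\mathbf U_g=\phi(g)$ be a unitary representation. In a LASA the observable satisfies $i\mathbf O=d\phi(o)$ and a gate generator is $\mathbf H=d\phi(h)$, with $o,h\in\mathfrak g$. The input $\rho$ is any density matrix.

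**Definition II.1** (Abstracted gradient [3]). For $g^\pm\in G$, set
$$\partial:=\mathrm{Tr}\{\mathbf U_{g^-}^\dagger\rho\,\mathbf U_{g^-}[\mathbf H,\mathbf U_{g^+}\mathbf O\,\mathbf U_{g^+}^\dagger]\}.$$
We write $\mathrm{GradMax}:=\max_{g^\pm}|\partial|$. For independent Haar-distributed $g^\pm$ we write $\|\partial\|_p:=(\mathbb E|\partial|^p)^{1/p}$, so that $\mathrm{GradVar}=\|\partial\|_2^2$.

The elements $g^\pm$ stand for the parts of the circuit on either side of the gate. Hence GradMax bounds the partial derivative at every depth, with no design assumption. In a periodic ansatz with unrestricted angles it is attained at gates far enough from both ends, because boundedly many layers realize the whole adjoint group [12].

### B. Root-Theoretic Notation

The center of $\mathfrak g$ does not affect $\partial$, so we take $\mathfrak g$ semisimple. Fix an invariant inner product with norm $|\cdot|$, a Cartan subalgebra $\mathfrak t$ and a closed Weyl chamber $\mathfrak t_+$. We view roots as vectors in $\mathfrak t$, so that $\mathrm{ad}_x$ has eigenvalues $i\alpha(x)=i\langle\alpha,x\rangle$ on the root spaces. Long roots have $|\alpha|^2=2$. The inner product is then $-\mathrm{Tr}(ab)$ on $\mathfrak{su}(N)$ and $\mathfrak{sp}(\ell)\subset\mathfrak{su}(2\ell)$, and $-\frac12\mathrm{Tr}(ab)$ on $\mathfrak{so}(N)$, $N\ge5$.

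The state enters through the element $r\in\mathfrak g$ defined by $\langle r,a\rangle=-i\,\mathrm{Tr}(\rho\,d\phi(a))$. Indeed,
$$\partial=\langle \mathrm{Ad}_{g^-}^{-1}r,\,[h,\mathrm{Ad}_{g^+}o]\rangle .\tag{1}$$
Only the adjoint orbits of $r,h,o$ matter, so we replace each by its *dominant* representative, the one in $\mathfrak t_+$.

For simple $\mathfrak g$ of dimension $d_{\mathfrak g}$, define $\kappa$ by $-\mathrm{Tr}(\mathrm{ad}_a^2)=\kappa|a|^2$. The variance formula of Ref. [3] becomes
$$\mathrm{GradVar}=\kappa\,|r|^2|h|^2|o|^2/d_{\mathfrak g}^2 .\tag{2}$$

**Definition II.2** (Cascade [10]). Select the highest root of each irreducible component of the root system. Pass to the subsystem orthogonal to the selected roots, and repeat until no roots remain. The set $\mathcal B$ of all selected roots is the *cascade*.

For the classical algebras the cascade is read off from the spectrum. Let the eigenvalues of $a$ be $i\lambda_j$ in the unitary case and $\pm i\lambda_j$ (and possibly $0$) otherwise, with $\lambda_1\ge\lambda_2\ge\cdots$. In $\mathfrak{so}(2\ell)$, $\lambda_\ell$ carries the sign of the Pfaffian.

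| $\mathfrak g$ | values $\beta(a)$ for $\beta\in\mathcal B$ |
|---|---|
| $\mathfrak{su}(N)$ | $\lambda_j-\lambda_{N+1-j}$, $\ j\le N/2$ |
| $\mathfrak{sp}(\ell)$ | $2\lambda_j$, $\ j\le\ell$ |
| $\mathfrak{so}(2\ell)$, $\mathfrak{so}(2\ell+1)$ | $\lambda_{2j-1}\pm\lambda_{2j}$, $\ j\le\ell/2$ |

These roots all have $|\beta|^2=2$. For $\mathfrak{so}(2\ell+1)$ with $\ell$ odd there is one more, with value $\lambda_\ell$ and $|\beta|^2=1$.

The symbols $\lesssim$ and $\asymp$ hide universal positive constants only.

### C. Theory of Large Gradients for LASA

For dominant $x,y,z$, define
$$S(x,y,z):=\sum_{\beta\in\mathcal B}\frac{\beta(x)\beta(y)\beta(z)}{|\beta|^2},\qquad x\star y:=\sum_{\beta\in\mathcal B}\frac{\beta(x)\beta(y)}{|\beta|^2}\,\beta .$$

**Theorem II.3** (Largest gradient). *If $\mathfrak g$ has no simple ideal of type $E_7$ or $E_8$, then for every LASA and every input state*
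$$\mathrm{GradMax}=S(r,h,o).$$
*For arbitrary $\mathfrak g$, we have $S(r,h,o)\le\mathrm{GradMax}\le2S(r,h,o)$.*

The theorem can be restated as a convexity theorem for commutators, and in that form it can be iterated. Let $\mathcal O_x$ denote the adjoint orbit of $x$.

**Corollary II.4** (Commutators and higher derivatives). *Suppose $\mathfrak g$ has no simple ideal of type $E_7$ or $E_8$. If $x,y$ are dominant, then so is $x\star y$, and*
$$\mathrm{conv}\{[X,Y]:X\in\mathcal O_x,\ Y\in\mathcal O_y\}=\mathrm{conv}\,\mathcal O_{x\star y}.$$
*For gates with generators $h_1,\dots,h_q$, the largest absolute value of the mixed $q$-th derivative of the cost, over all intervening group elements, is*
$$\sum_{\beta\in\mathcal B}\beta(r)\beta(h_1)\cdots\beta(h_q)\beta(o)/|\beta|^2 .$$

We next fill in the range between Eq. (2) and Theorem II.3. For an $N\times N$ matrix $a\in\mathfrak g$, let $a_1\ge\dots\ge a_N$ be its singular values. Let $a^{(k)}\in\mathfrak g$ be obtained by clipping the eigenvalues of $-ia$ to $[-a_k,a_k]$ and then removing the trace. Write $\mathrm{GradVar}_k$ for Eq. (2) evaluated at $r^{(k)},h^{(k)},o^{(k)}$.

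**Theorem II.5** (All moments). *Let $\mathfrak g$ be $\mathfrak{su}(N)$, $\mathfrak{sp}(N/2)$, or $\mathfrak{so}(N)$ with $N\ge5$.*

*(i) For $2\le p\le N$,*
$$N^{3/2}\|\partial\|_p\asymp\sqrt p\,|r||h||o|+p\big(|r|h_1o_1+r_1|h|o_1+r_1h_1|o|\big)+p^{3/2}r_1h_1o_1 .$$

*(ii) For $p=kN$ with $k\in\{1,\dots,N\}$,*
$$\|\partial\|_p\asymp\sum_{j\le k}r_jh_jo_j+\sqrt{p\,\mathrm{GradVar}_k}\,.$$

*Moreover $\|\partial\|_{2p}\lesssim\|\partial\|_p$ for all $p\ge2$, and $\|\partial\|_{N^2}\asymp\mathrm{GradMax}$.*

The last sentence extends the estimates to every $p\ge2$. The five exceptional algebras have bounded dimension, so for them all these norms are comparable to $\sqrt{\mathrm{GradVar}}$.

**Corollary II.6** (Tails and steepness). *There is a universal $C$ such that, for every simple $\mathfrak g$, all nonzero $r,h,o$ and all $p\ge2$,*
$$\Pr\big(|\partial|\ge e\|\partial\|_p\big)\le e^{-p},\qquad \Pr\big(|\partial|\ge\tfrac12\|\partial\|_p\big)\ge e^{-Cp}.$$
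*In addition, with both exponents optimal,*
$$d_{\mathfrak g}^{1/4}\lesssim\frac{\mathrm{GradMax}}{\sqrt{\mathrm{GradVar}}}\lesssim d_{\mathfrak g}^{3/4}.$$

### D. Interpretation of Results

Each cascade root spans a copy of $\mathfrak{su}(2)$, and these copies commute. Theorem II.3 says that a steepest point is found by treating them as independent spins. In each spin, the state, the generator and the observable point along three perpendicular axes.

Ref. [3] identifies three sources of BPs, and they now behave differently. If no ideal supports all three operators, the gradient vanishes identically. A large dimension does not reduce GradMax. Small purity need not reduce it either.

For example, take $\mathfrak{su}(N)$ with $N=2^n$, and let the generator and observable be Pauli strings. A pure input has $\mathrm{GradMax}=2$. So does the input $|0\rangle\langle0|\otimes I/2^{n-1}$, whose purity is exponentially small. Theorem II.5 separates the two. Gradients above a small fixed constant occupy a fraction $e^{-\Theta(N)}$ of the landscape in the first case, and $e^{-\Theta(N^2)}$ in the second.

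### E. Computation for the Quantum Compound Ansatz

The $\mathrm{SU}(n)$ compound ansatz acts on $n$ qubits by $d\phi(a)=\sum_{ij}a_{ij}c_i^\dagger c_j$, where the $c_j$ are Jordan–Wigner fermions. Thus $r$ is conjugate to the traceless part of $i\Gamma$, with $\Gamma_{ji}=\mathrm{Tr}(\rho\,c_i^\dagger c_j)$. Put $\Delta_j(a)=\lambda_j(a)-\lambda_{n+1-j}(a)$.

For a computational basis state of Hamming weight $1\le k\le n/2$, $\Gamma$ is a projector of rank $k$. Therefore
$$\mathrm{GradMax}=\frac12\sum_{j\le k}\Delta_j(h)\Delta_j(o).$$
For $|+\rangle^{\otimes n}$, $\Gamma$ is tridiagonal, with $\frac12$ on the diagonal and entries of modulus $\frac14$ beside it. Its eigenvalues are $\frac12+\frac12\cos\frac{j\pi}{n+1}$, which gives
$$\mathrm{GradMax}=\frac12\sum_{j\le n/2}\cos\!\Big(\frac{j\pi}{n+1}\Big)\Delta_j(h)\Delta_j(o).$$

In the examples of Ref. [3], $h$ and $o$ are single Givens generators with eigenvalues $\pm i/2$. The basis state then has
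$$\mathrm{GradMax}=\tfrac12,\qquad\|\partial\|_p\asymp p\sqrt{k+p}\,/\,n^{3/2}\quad(2\le p\le n).$$
At $p=2$ this recovers the order $k/n^3$ of the variance computed there. The growth in $p$ shows that the tails are heavier than Gaussian at every Hamming weight.

### F. Comparison with Previous Approaches

The closest result is Theorem 4.4 of Ref. [11]. It states that, for Hermitian $A$ and $B$, the eigenvalues of $i[A,B]$ are weakly majorized by half the entrywise product of the spectral spreads of $A$ and $B$. The spreads are the cascade values of $\mathfrak{su}(N)$. The unitary case of Theorem II.3, and by restriction the symplectic case, should therefore be credited to that work. Our Lemma IV.2 adapts its block-matrix argument.

For the orthogonal algebras we go further. Let $A,B$ be real skew-symmetric with eigenvalues $\pm i\lambda_j$ and $\pm i\mu_j$, listed with $\lambda_j,\mu_j\ge0$ decreasing and padded with zeros. Ref. [11] bounds the corresponding sequence for $[A,B]$, in weak majorization, by $(2\lambda_1\mu_1,2\lambda_2\mu_2,\dots)$. Corollary II.4, applied in a large $\mathfrak{so}(4m+1)$, replaces this by
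$$(\lambda_1\mu_1+\lambda_2\mu_2,\ \ \lambda_1\mu_2+\lambda_2\mu_1,\ \ \lambda_3\mu_3+\lambda_4\mu_4,\ \ \lambda_3\mu_4+\lambda_4\mu_3,\ \dots),$$
and this sequence is attained there. To our knowledge the orthogonal and exceptional cases are new. Other sharp commutator bounds, due to Vinberg [13], Bloch and Iserles [14] and Fox [15], prescribe norms of the arguments rather than their whole spectra. Sums over orthogonal roots also generalize spreads in Caviedes Castro's work on symplectic capacities [16].

The shape of Theorem II.5(i) is that of Latała's estimates for Gaussian chaoses [17], and the splitting in (ii) is modelled on Hitczenko's estimate for Rademacher sums [18]. Both concern independent variables. Here the estimates hold for Haar matrices, all the way to saturation at $p=N^2$.

## III. Discussion

We have described the LASA gradient from its typical size to its maximum. The dimension of the DLA governs how rare the steep regions are, while the cascade governs how steep they can be. Corollary II.4 also supplies optimal coordinatewise smoothness constants of all orders.

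Our results have two limitations. We expect $\mathrm{GradMax}=S(r,h,o)$ for $E_7$ and $E_8$ as well, but have not proved it. The argument relies on minuscule coweights, of which $E_7$ has one and $E_8$ has none. Also, Theorem II.5 concerns Haar measure on a simple DLA, and its constants are far from optimized. It applies to a circuit, for even $p$, when the two halves form independent $p$-designs for $G$.

## IV. Methods

### A. The Cartan 3-Form Connection

The form $\omega(a,b,c):=\langle a,[b,c]\rangle$ is alternating and invariant. By Eq. (1), GradMax equals $M(r,h,o)$, where
$$M(x,y,z):=\max\{|\omega(X,Y,Z)|:X\in\mathcal O_x,\ Y\in\mathcal O_y,\ Z\in\mathcal O_z\}.$$
The function $M$ is symmetric, and it is an invariant seminorm in each argument. Likewise, $\partial$ has the law of $\omega(X,Y,Z)$ for independent uniform points of the three orbits.

Let $\tau(a)$ be the operator norm of $\mathrm{ad}_a$. If $\mathfrak g$ is simple with highest root $\theta$, then $\tau(x)=\theta(x)$ for dominant $x$. In particular $\tau(a)\le\sqrt2|a|$. We use three standard facts.

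First, let $w_0$ be the longest element of the Weyl group. Kostant's convexity theorem [19] gives, for dominant $x,y$,
$$\langle w_0x,y\rangle\le\langle\mathrm{Ad}_gx,y\rangle\le\langle x,y\rangle .\tag{3}$$

Second, the cascade roots are strongly orthogonal, and $w_0$ is the product of their reflections [10]. Hence
$$\tfrac12\langle x-w_0x,y\rangle=\sum_{\beta\in\mathcal B}\beta(x)\beta(y)/|\beta|^2 .\tag{4}$$

Third, the Fourier series behind Bernstein's inequality [20] reads
$$i\lambda=\frac{4T}{\pi^2}\sum_{j\in\mathbb Z}\frac{(-1)^j}{(2j+1)^2}\,e^{i\lambda(2j+1)\pi/(2T)}\qquad(|\lambda|\le T).$$
Applying it to the eigenvalues of $\mathrm{ad}_\xi$, with $T=\tau(\xi)$, gives
$$\mathrm{ad}_\xi=\int\mathrm{Ad}_{e^{t\xi}}\,d\nu(t),\tag{5}$$
where $\nu$ is a signed measure of total mass zero and total variation $\tau(\xi)$.

### B. Proof of Theorem II.3

We need two upper bounds for simple $\mathfrak g$.

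**Lemma IV.1.** *For dominant $x,y,z$,*
$$M(x,y,z)\le\theta(z)\sum_{\beta\in\mathcal B}\beta(x)\beta(y)/|\beta|^2 .$$

*Proof.* Let $f(t)=\langle X,\mathrm{Ad}_{e^{tZ}}Y\rangle$. By Eqs. (3) and (4), $f$ takes values in an interval whose half-length is the sum in the statement. By Eq. (5), $\omega(X,Z,Y)=\int f\,d\nu$. Subtracting the midpoint of the interval from $f$ does not change this integral, and the bound follows. ∎

Let $\varpi_i$ be the fundamental coweights, numbered as in Bourbaki [21]. Call $\varpi_i$ *minuscule* if $\theta(\varpi_i)=1$.

**Lemma IV.2.** *Let $\mathfrak g$ be simply laced and $z$ minuscule. Then $M(x,y,z)\le S(x,y,z)$ for all dominant $x,y$.*

*Proof.* Every cascade root takes the value $0$ or $1$ on $z$. Let $\gamma_1,\dots,\gamma_m$ be those with value $1$, in order of selection. They are:

- $e_j-e_{N+1-j}$ with $j\le\min(i,N-i)$, for $\varpi_i$ in $A_{N-1}$;
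- $e_1+e_2$ and $e_1-e_2$, for $\varpi_1$ in $D_\ell$;
- $e_{2j-1}+e_{2j}$ with $j\le\ell/2$, for $\varpi_\ell$ in $D_\ell$, and the same with $e_\ell\mapsto-e_\ell$ for $\varpi_{\ell-1}$;
- two roots with partial sums $\varpi_2$ and $\varpi_1+\varpi_6$, in $E_6$;
- three roots with partial sums $\varpi_1,\varpi_6,2\varpi_7$, in $E_7$.

In each case all partial sums $\gamma_1+\dots+\gamma_l$ are dominant, and $\gamma_j(x)$ is nonincreasing in $j$ for dominant $x$.

Put $\mathfrak k=\ker\mathrm{ad}_z$, $\mathfrak p=\mathfrak k^\perp$ and $K=e^{\mathfrak k}$. Then $(\mathfrak g,\mathfrak k)$ is an irreducible Hermitian symmetric pair, and the $\gamma_j$ are Harish-Chandra's strongly orthogonal roots. Choose $E_j\in\mathfrak p$ in the real root plane of $\gamma_j$, with $|E_j|^2=\frac12$.

By the theorems of Harish-Chandra and Moore [22], the $E_j$ span a maximal abelian subspace of $\mathfrak p$, on which the restricted Weyl group acts by all signed permutations. Thus each $P\in\mathfrak p$ is $K$-conjugate to $\sum_js_j(P)E_j$ with $s_1(P)\ge\dots\ge s_m(P)\ge0$. Kostant's theorem for the symmetric pair [19] gives
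$$|\langle P,Q\rangle|\le\tfrac12\sum_js_j(P)s_j(Q).$$

Let $X\in\mathcal O_x$, and conjugate it by $K$ so that its component $X_{\mathfrak p}$ is in normal form. The element $2(E_1+\dots+E_l)$ is conjugate to the dominant element $\gamma_1+\dots+\gamma_l$. So Eq. (3) gives
$$\sum_{j\le l}s_j(X_{\mathfrak p})=\Big\langle X,\,2\sum_{j\le l}E_j\Big\rangle\le\sum_{j\le l}\gamma_j(x).\tag{6}$$

On $\mathfrak p$ we have $\mathrm{ad}_z=\mathrm{Ad}_{e^{\pi z/2}}$, which preserves the $s_j$. Therefore
$$|\omega(X,Y,z)|=|\langle X_{\mathfrak p},\mathrm{ad}_zY_{\mathfrak p}\rangle|\le\tfrac12\sum_js_j(X_{\mathfrak p})s_j(Y_{\mathfrak p})\le\tfrac12\sum_j\gamma_j(x)\gamma_j(y).$$
The last step uses Eq. (6) and summation by parts, once for $X$ and once for $Y$. The right side is $S(x,y,z)$. ∎

*Proof of Theorem II.3.*

**Lower bound.** The subalgebra $\mathfrak{su}(2)_\beta$ has a basis $J_1^\beta,J_2^\beta,J_3^\beta$ with $J_3^\beta=\beta/|\beta|^2$ and $[J_1^\beta,J_2^\beta]=J_3^\beta$ cyclically. Write $x=x_0+\sum_\beta\beta(x)J_3^\beta$, where every cascade root vanishes on $x_0$. The subalgebras commute with each other and with $x_0$, so they can be rotated independently. This shows that
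$$X=x_0+\sum_\beta\beta(x)J_1^\beta\in\mathcal O_x,\qquad Y=y_0+\sum_\beta\beta(y)J_2^\beta\in\mathcal O_y.\tag{7}$$
Then $[X,Y]=x\star y$, and $\omega(X,Y,z)=S(x,y,z)$.

**Reduction.** Both $\omega$ and $S$ are sums over the simple ideals, so we may assume $\mathfrak g$ is simple. The chamber is the cone spanned by the $\varpi_i$. In each argument, $M$ is sublinear and $S$ is linear. It is therefore enough to prove the upper bound for triples of fundamental coweights. In the simply laced case, Lemma IV.2 settles every triple with a minuscule member. In type $A$ there are no others.

**Type $D_\ell$.** The remaining triples are $(\varpi_i,\varpi_j,\varpi_k)$ with $2\le i\le j\le k\le\ell-2$, where $\varpi_i=e_1+\dots+e_i$. From the table,
$$S(\varpi_i,\varpi_j,\varpi_k)=\begin{cases}2i-1&\text{if $i=j$ is odd,}\\2i&\text{otherwise.}\end{cases}$$
Lemma IV.1 gives $M\le2i$, which handles the second case. In the first case write
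$$\varpi_k=\tfrac12(e_1+\dots+e_\ell)+\tfrac12(e_1+\dots+e_k-e_{k+1}-\dots-e_\ell).$$
Each summand is Weyl conjugate to some $u\in\{\varpi_{\ell-1},\varpi_\ell\}$. For odd $i$ we have $S(\varpi_i,\varpi_i,u)=i-\frac12$. Sublinearity and Lemma IV.2 give $M\le2i-1$.

**Type $E_6$.** In the basis of simple roots the cascade is
$$(1,2,2,3,2,1),\quad(1,0,1,1,1,1),\quad(0,0,1,1,1,0),\quad(0,0,0,1,0,0).$$
Its values on the fundamental coweights are
$$\varpi_1,\varpi_6:(1,1,0,0),\quad\varpi_2:(2,0,0,0),\quad\varpi_3,\varpi_5:(2,1,1,0),\quad\varpi_4:(3,1,1,1).$$
The coweights $\varpi_1,\varpi_6$ are minuscule. If $x=\varpi_2$, Lemma IV.1 gives $M\le\theta(y)\theta(z)=S$. So let $x,y,z\in\{\varpi_3,\varpi_4,\varpi_5\}$.

Reflecting $\varpi_1$ in $\alpha_1$ and then in $\alpha_3$ produces $\varpi_3-\varpi_1$ and then $\varpi_4-\varpi_3$. Thus $\varpi_3$ is a sum of two conjugates of $\varpi_1$, and $\varpi_4$ is a sum of three. Symmetrically, $\varpi_5$ is a sum of two conjugates of $\varpi_6$. If some member of the triple, say $z$, is $\varpi_3$ or $\varpi_5$, then
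$$M(x,y,z)\le2S(x,y,\varpi_1)=\theta(x)\theta(y)+1=S(x,y,z).$$
For the one remaining triple,
$$M(\varpi_4,\varpi_4,\varpi_4)\le3S(\varpi_4,\varpi_4,\varpi_1)=15=S(\varpi_4,\varpi_4,\varpi_4).$$

**Types $B,C,F_4,G_2$.** Realize $\mathfrak g$ as the fixed points of a diagram automorphism of a simply laced algebra $\tilde{\mathfrak g}$:
$$C_\ell\subset A_{2\ell-1},\qquad B_\ell\subset D_{\ell+1},\qquad F_4\subset E_6,\qquad G_2\subset D_4 .$$
Dominant elements stay dominant and orbits only grow. Hence $M_{\mathfrak g}\le M_{\tilde{\mathfrak g}}=S_{\tilde{\mathfrak g}}$.

For $C_\ell$, $F_4$ and even $B_\ell$, the two cascades coincide. For odd $B_\ell$, the two roots $e_\ell\pm e_{\ell+1}$ restrict to one cascade root of squared length $1$. For $G_2$, three roots restrict to one cascade root of squared length $2/3$. All other cascade roots are unchanged. In each case the weights $1/|\beta|^2$ add up correctly, so $S_{\tilde{\mathfrak g}}=S_{\mathfrak g}$ on the chamber of $\mathfrak g$.

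**Types $E_7,E_8$.** The tables in Ref. [21] show that $|\varpi_i|\le\theta(\varpi_i)$ for every non-minuscule $\varpi_i$. For a triple of these, Lemma IV.1 and Cauchy–Schwarz give
$$M\le\theta(z)|x||y|\le\theta(x)\theta(y)\theta(z)\le2S.\qquad∎$$

### C. Proof of Corollary II.4

The set of commutators is invariant, and it contains $x\star y$ by Eq. (7). By Theorem II.3, its support function at a dominant $z$ is $\langle x\star y,z\rangle$. Let $v$ be the dominant conjugate of $x\star y$. Then $\langle v,z\rangle\le\langle x\star y,z\rangle$ for all dominant $z$, and Eq. (3) gives the reverse inequality. Hence $v=x\star y$. The two invariant convex sets have the same support function on the chamber, so they are equal.

A $q$-th derivative has the form $\pm\langle R,[H_1,[\dots,[H_q,O]\dots]]\rangle$, with each entry in the corresponding orbit. Apply the first part $q$ times, using $\beta(x\star y)=\beta(x)\beta(y)$, and then apply Eq. (3). This gives the upper bound. For equality take $H_i=h_i$. As in Eq. (7), place $O$ along the axes $J_1^\beta$, and place $R$ along $J_1^\beta$ for even $q$ and along $J_2^\beta$ for odd $q$. ∎

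### D. Proof of Theorem II.5

For the algebras in the theorem we have
$$\kappa\asymp N,\qquad d_{\mathfrak g}\asymp N^2,\qquad a_1\le\tau(a)\le2a_1,\qquad|a|\le\sqrt N a_1 .$$
Let $X,Y,Z$ be independent and uniform on the orbits of dominant $x,y,z$. Fix $p\ge2$, and set
$$s=p/N,\qquad W=[Y,Z],\qquad V=[X,W],\qquad\mathcal N(x,y,z)=\|\omega(X,Y,Z)\|_p .$$
The function $\mathcal N$ is symmetric and is an invariant seminorm in each argument. Let $\sigma^2$ denote Eq. (2) evaluated at $x,y,z$. Schur orthogonality gives $\mathbb E|[X,b]|^2=\kappa|x|^2|b|^2/d_{\mathfrak g}$, and hence $\mathbb E|V|^2=\kappa\sigma^2$.

The group $G$ has Ricci curvature $\kappa/4$. By the Bakry–Émery theorem [23], its heat semigroup is hypercontractive, and every $L$-Lipschitz function $F$ satisfies
$$\|F\|_p\lesssim\mathbb E|F|+\sqrt s\,L.\tag{8}$$

The upper bounds come from the following lemma.

**Lemma IV.3.** *For fixed $b\in\mathfrak g$,*
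$$\|\langle X,b\rangle\|_p\lesssim\sqrt s\,\big\||[X,b]|\big\|_p,\tag{9}$$
$$\big\||[X,b]|\big\|_p\lesssim N^{-1/2}|x||b|+\sqrt s\,x_1b_1,\tag{10}$$
$$\|\tau([X,b])\|_p\lesssim N^{-1/2}\big(|x|b_1+x_1|b|\big)+\sqrt s\,x_1b_1.\tag{11}$$

*Proof.* The function $f(g)=\langle\mathrm{Ad}_gx,b\rangle$ satisfies $\Delta f=-\kappa f$ and $|\nabla f|=|[X,b]|$. Integration by parts gives
$$\kappa\,\mathbb E|f|^p=(p-1)\,\mathbb E\big(|f|^{p-2}|\nabla f|^2\big),$$
and Hölder's inequality yields Eq. (9).

The map $g\mapsto[\mathrm{Ad}_gx,b]$ is Lipschitz with constant $\tau(x)\tau(b)$. So Eq. (8) gives Eq. (10), and reduces Eq. (11) to a bound on the mean. We have $\tau([X,b])\le4\|b\,g\,x\|_{\rm op}$, where $X=gxg^\dagger$.

To bound this we use the Gaussian comparison of Marcus and Pisier [24]. Let $\mathsf G$ be a square standard Gaussian matrix over $\mathbb R$, $\mathbb C$ or $\mathbb H$. In its polar decomposition $\mathsf G=gP$, the factor $g$ is Haar distributed and independent of $P$. Also $\mathbb EP$ is a scalar of order $\sqrt N$. Jensen's inequality gives
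$$\mathbb E\|bgx\|_{\rm op}\lesssim N^{-1/2}\,\mathbb E\|b\,\mathsf G\,x\|_{\rm op}\lesssim N^{-1/2}\big(|x|b_1+x_1|b|\big).$$
The second step is Chevet's inequality [25], applied to each real component of $\mathsf G$ after replacing $b$ and $x$ by their diagonal matrices of singular values. Passing from $\mathrm U(N)$ to $\mathrm{SU}(N)$ changes nothing. Passing from $\mathrm O(N)$ to $\mathrm{SO}(N)$ costs at most a factor of two. ∎

The lower bounds rest on a version of Bernstein's inequality in which the direction of differentiation may depend on the point. Let
$$B_s=\{\xi\in\mathfrak g:\tau(\xi)\le1,\ |\xi|^2\le s\}.$$

**Lemma IV.4.** *There is a universal $C_0$ such that, for every seminorm $\Phi$ on $\mathfrak g$,*
$$\Big\|\sup_{\xi\in B_s}\Phi([\xi,X])\Big\|_p\le C_0\|\Phi(X)\|_p .$$

*Proof.* For fixed $\xi$, Eq. (5) and the invariance of the law of $X$ give
$$\|\Phi([\xi,X])\|_p\le\tau(\xi)\|\Phi(X)\|_p.\tag{12}$$

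Let $\Xi$ be an independent centered Gaussian vector in $\mathfrak g$ with covariance $I/N$. By the standard bound on the norm of a Gaussian matrix [25], there is a universal $R$ with $\Pr(\tau(\Xi)\le R)\ge\frac12$. Take any seminorm $\Psi$ and any $\xi\in B_s$, and put
$$A=\{\eta:\tau(\eta)\le R,\ \Psi(\xi+\eta)\ge\Psi(\xi)\}.$$
At least one of $\Psi(\xi\pm\eta)$ is at least $\Psi(\xi)$, so $\Pr(\Xi\in A)\ge\frac14$.

The density of $\Xi+\xi$ with respect to $\Xi$ has second moment $e^{N|\xi|^2}\le e^p$. By Cauchy–Schwarz, $\Pr(\Xi\in A+\xi)\ge e^{-p}/16$. Hence
$$\sup_{\xi\in B_s}\Psi(\xi)^p\le16e^p\,\mathbb E\big[\Psi(\Xi)^p\,\mathbf 1_{\tau(\Xi)\le R+1}\big].$$
Apply this to $\Psi=\Phi([\,\cdot\,,X])$, average over $X$, and use Eq. (12) for each value of $\Xi$. ∎

Take $\Phi=|\langle\cdot,W\rangle|$, conditionally on $W$. Since $\langle[\xi,X],W\rangle=\langle\xi,V\rangle$, we obtain
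$$\mathcal N(x,y,z)\gtrsim\Big\|\sup_{\xi\in B_s}\langle\xi,V\rangle\Big\|_p.\tag{13}$$

Iterating the lemma shows that a low-rank orbit is fully explored by a moment of moderate order.

**Lemma IV.5.** *Let $p=kN$ with $k$ a positive integer, and let $x$ have matrix rank at most $4k$. Then $\max_{\mathcal O_x}\Phi\lesssim\|\Phi(X)\|_p$ for every seminorm $\Phi$.*

*Proof.* Let $X,X'\in\mathcal O_x$. Choose a subspace $E\subset\mathbb C^N$ of dimension $\min(N,8k)$ that contains both ranges and respects the real or quaternionic structure, if there is one. The restrictions to $E$ are conjugate under the connected classical group of $E$. In the orthogonal case this holds because either $E$ is the whole space, or $X$ has a kernel in $E$ that can be used to correct the determinant.

Take a logarithm of the conjugating element with eigenvalues of modulus at most $\pi$, extend it by zero, and remove its trace. This gives $X'=e^{\mathrm{ad}_\xi}X$ with $\tau(\xi)\le2\pi$ and $|\xi|^2\le8\pi^2k$. In particular $\xi\in10B_k$.

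Define seminorms by $\Phi_0=\Phi$ and $\Phi_{j+1}(a)=\sup_{\xi\in B_k}\Phi_j([\xi,a])$. Expanding the exponential shows that, for every $X$,
$$\max_{\mathcal O_x}\Phi\le\sum_{j\ge0}\frac{10^j}{j!}\Phi_j(X).$$
By Lemma IV.4, the $L^p$ norm of the right side is at most $e^{10C_0}\|\Phi(X)\|_p$. ∎

We also need to compare different spectra. Let $\gamma_1=\theta,\gamma_2,\dots,\gamma_m$ be the roots in the table of Section II B, taking only the plus sign in the last row. Then $m\ge N/7$, and the partial sums of the $\gamma_j$ are dominant. Consequently
$$x^{[l]}:=\tfrac12\sum_{j\le l}\gamma_j(x)\gamma_j$$
is dominant and has matrix rank at most $4l$.

**Lemma IV.6.** *Let $\Phi$ be an invariant seminorm and $x$ dominant. Then $\Phi(u)\le\Phi(x)$ if $u=x^{[l]}$, or if $u$ and $x-u$ are both dominant.*

*Proof.* By duality and Eq. (3), $\Phi(u)$ is the supremum of $\langle u,b\rangle$ over dominant $b$ satisfying $|\langle\cdot,b\rangle|\le\Phi$. In the first case, Eq. (4) gives $\langle u,b\rangle\le\frac12\langle x-w_0x,b\rangle\le\Phi(x)$. In the second, $\langle u,b\rangle\le\langle x,b\rangle\le\Phi(x)$, because dominant vectors have nonnegative inner products. ∎

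**Lemma IV.7.** *Let $\Theta$ be uniform on $\mathcal O_\theta$. Then $\|\langle\Theta,\theta\rangle\|_p\gtrsim s$ for $2\le p\le N$.*

*Proof.* It suffices to treat $p=2q$ with $q$ an integer. Let $u=\theta/\sqrt2$ and $f(g)=\langle\mathrm{Ad}_gu,u\rangle$. Then $f^q$ is the diagonal matrix coefficient of $u^{\otimes q}$ in $\mathfrak g_{\mathbb C}^{\otimes q}$. The irreducible module $L$ of highest weight $q\theta$ occurs there exactly once. If $P$ is the projection onto it, Schur orthogonality gives
$$\mathbb Ef^{2q}\ge|Pu^{\otimes q}|^4/\dim L.$$

Choose a unit vector $u'\perp u$ in $\mathfrak{su}(2)_\theta$. Then $v=(u+iu')/\sqrt2$ is a translate of a highest weight vector, so $v^{\otimes q}\in L$. It follows that $|Pu^{\otimes q}|^2\ge2^{-q}$.

The module $L$ embeds in $\mathrm{Sym}^q\mathbb C^N\otimes\mathrm{Sym}^q\overline{\mathbb C^N}$. In the orthogonal case it lies in the Schur module of shape $(q,q)$. So $\dim L\le\binom{N+q-1}{q}^2\le(2eN/q)^{2q}$, and $\|f\|_{2q}\ge q/(4eN)$. ∎

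*Proof of Theorem II.5.*

**Upper bound in (i).** Apply Eqs. (9) and (10) conditionally on $W$ to get
$$\mathcal N\lesssim\sqrt{s/N}\,|x|\,\big\||W|\big\|_p+s\,x_1\|\tau(W)\|_p.\tag{14}$$
Now apply Eqs. (10) and (11) to $W=[Y,Z]$. This gives the stated bound.

**Lower bound in (i).** Here $s\le1$, so $B_s$ contains the Euclidean ball of radius $\sqrt{s/2}$. By Eq. (13) and the conditional Jensen inequality,
$$\mathcal N\gtrsim\sqrt s\,\big\||V|\big\|_p\gtrsim\sqrt{s/N}\,|x|\,\big\||W|\big\|_p.\tag{15}$$
Bounding the last norm below by the $L^2$ norm gives the first term of (i).

For the other terms, first take $y=z=\theta$. Eq. (9) and Lemma IV.7 give $\||W|\|_p\gtrsim\sqrt s$. Then Eq. (15) gives
$$\mathcal N(x,\theta,\theta)\gtrsim p\,|x|/N^{3/2}.$$
Lemmas IV.6 and IV.7 also give $\|\langle\Theta,b\rangle\|_p\gtrsim s\,\tau(b)$ for every $b$. Since $W$ has rank at most $8$, we have $\tau(W)\gtrsim|W|$. Hence
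$$\mathcal N(\theta,\theta,\theta)\gtrsim s^{3/2}.$$
By Lemma IV.6, replacing any argument $a$ by $a^{[1]}=\frac12\tau(a)\theta$ does not increase $\mathcal N$. Together with the symmetry of $\mathcal N$, this gives the remaining four terms.

**Upper bound in (ii).** Put $\Sigma_k=\sum_{j\le k}x_jy_jz_j$, and let $\sigma_k$ be the value of $\sigma$ at the clipped triple. Return to Eq. (14), this time using Eq. (10), $|x|\le\sqrt Nx_1$ and the deterministic bound $\tau(W)\lesssim y_1z_1$. This gives $\mathcal N\lesssim\sqrt p\,\sigma+s\,x_1y_1z_1$ for any triple. For the clipped triple it reads
$$\mathcal N(x^{(k)},y^{(k)},z^{(k)})\lesssim\sqrt p\,\sigma_k+k\,x_ky_kz_k\le\sqrt p\,\sigma_k+\Sigma_k .$$

Restore $x,y,z$ one at a time. The trace formula for $\omega$ is unchanged by adding scalar matrices, so we may ignore the removal of traces. Each step adds a term in which one argument has rank less than $k$. In each such term the singular values of the three arguments are bounded termwise by those of $x,y,z$. The inequality
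$$|\mathrm{Tr}(abc)|\le\sum_ja_jb_jc_j\tag{16}$$
bounds each added term pointwise by $2\Sigma_k$.

**Lower bound in (ii).** We first note that
$$\sum_{j\le l}x_j\le2\sum_{j\le l}\gamma_j(x)\qquad(l\le m).\tag{17}$$
For $\mathfrak{so}$ and $\mathfrak{sp}$ this follows directly from the table. For $\mathfrak{su}$, tracelessness shows that the sum of the $t$ largest $\lambda_j$, and minus the sum of the $t$ smallest, are each at most $\sum_{j\le t}\gamma_j(x)$. The left side of Eq. (17) is a sum of two such quantities with $t\le l$.

Now let $l=\min(k,m)$. Apply Lemma IV.6, then Lemma IV.5 in each argument in turn, and then the lower bound of Theorem II.3:
$$\mathcal N(x,y,z)\ge\mathcal N(x^{[l]},y^{[l]},z^{[l]})\gtrsim M(x^{[l]},y^{[l]},z^{[l]})\ge\tfrac12\sum_{j\le l}\gamma_j(x)\gamma_j(y)\gamma_j(z).$$
By Eq. (17) and three summations by parts, the right side is at least $\Sigma_l/16$. Since $l\ge k/7$, we get $\mathcal N\gtrsim\Sigma_k$.

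Next consider the clipped triple. For it, $\tau(V)\le\Lambda$ with $\Lambda\asymp x_ky_kz_k$, and we may assume $\Lambda>0$. When $V\neq0$, the vector $\xi=V\min(\sqrt k/|V|,1/\Lambda)$ lies in $B_k$, and
$$\langle\xi,V\rangle=\min\big(\sqrt k|V|,\,|V|^2/\Lambda\big)\ge\sqrt k|V|-k\Lambda .$$
Combining this with Eq. (13) and $\mathbb E|V|^2=\kappa\sigma_k^2$ yields
$$\sqrt p\,\sigma_k\lesssim\mathcal N(x^{(k)},y^{(k)},z^{(k)})+\Sigma_k .$$
The clipping function, and the identity minus the clipping function, are both odd and nondecreasing. So $x^{(k)}$ and $x-x^{(k)}$ are dominant, and likewise for $y$ and $z$. By Lemma IV.6 and the previous paragraph, the right side is $\lesssim\mathcal N(x,y,z)$. This proves (ii).

**Final assertions.** Eq. (16) gives $M\le2\Sigma_N\lesssim\|\omega\|_{N^2}\le M$. On $G^3$, the function $\omega(X,Y,Z)$ is a Laplace eigenfunction with eigenvalue $3\kappa$. Hypercontractivity with curvature $\kappa/4$ gives
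$$\|\omega\|_{2p}\le\Big(\frac{2p-1}{p-1}\Big)^{6}\|\omega\|_p\le3^6\|\omega\|_p.\qquad∎$$

### E. Proof of Corollary II.6

The last inequality holds for every simple $\mathfrak g$. The two tail bounds are then the Markov and Paley–Zygmund inequalities applied to $|\partial|^p$.

The upper bound on the ratio follows from $|\omega|\le\sqrt2|x||y||z|$, Eq. (2) and $\kappa\asymp\sqrt{d_{\mathfrak g}}$. For the classical algebras, the lower bound is the first term of Theorem II.5(i) at $p=N$. For the exceptional ones it follows from $\mathrm{GradMax}\ge\sqrt{\mathrm{GradVar}}$.

By Theorem II.3 and Eq. (2), the choice $r,h,o\propto\theta$ gives a ratio of order $d_{\mathfrak g}^{3/4}$. A pure state with Pauli generator and observable in $\mathfrak{su}(N)$ has $\mathrm{GradMax}=2$ and $\mathrm{GradVar}\asymp1/N$, which gives order $d_{\mathfrak g}^{1/4}$. ∎

## References

1. J. R. McClean et al., *Barren plateaus in quantum neural network training landscapes*, Nat. Commun. **9**, 4812 (2018).
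2. M. Larocca et al., *Diagnosing barren plateaus with tools from quantum optimal control*, arXiv:2105.14377.
3. E. Fontana et al., *The adjoint is all you need: characterizing barren plateaus in quantum ansätze*, arXiv:2309.07902.
4. M. Ragone et al., *A Lie algebraic theory of barren plateaus for deep parameterized quantum circuits*, arXiv:2309.09342.
5. N. L. Diaz et al., *Showcasing a barren plateau theory beyond the dynamical Lie algebra*, arXiv:2310.11505.
6. P. Alcântara, L. Morais and R. Chaves, *A representation-theoretic framework for characterizing barren plateaus*, arXiv:2609.04462.
7. W. Xie, W. Szpankowski and A. Grama, *Structure makes quantum circuits trainable*, arXiv:2611.18378.
8. D. García-Martín, M. Larocca and M. Cerezo, *Quantum neural networks form Gaussian processes*, arXiv:2305.09957.
9. E. R. Anschuetz, *A unified theory of quantum neural network loss landscapes*, arXiv:2408.11901.
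10. B. Kostant, *The cascade of orthogonal roots and the coadjoint structure of the nilradical of a Borel subgroup of a semisimple Lie group*, arXiv:1101.5382.
11. P. Massey, D. Stojanoff and S. Zárate, *Norm inequalities for the spectral spread of Hermitian operators*, arXiv:2106.09092.
12. D. D'Alessandro, *Uniform finite generation of compact Lie groups*, Systems Control Lett. **47** (2002).
13. E. B. Vinberg, *Invariant norms in compact simple Lie algebras*, Funct. Anal. Appl. **2** (1968).
14. A. M. Bloch and A. Iserles, *Commutators of skew-symmetric matrices*, Int. J. Bifurcation Chaos **15** (2005).
15. D. J. F. Fox, *Sharp commutator bounds on complex simple Lie algebras*, arXiv:2610.11800.
16. A. Caviedes Castro, *Hofer–Zehnder capacity and Bruhat graph*, Algebr. Geom. Topol. **20** (2020).
17. R. Latała, *Estimates of moments and tails of Gaussian chaoses*, Ann. Probab. **34** (2006).
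18. P. Hitczenko, *Domination inequality for martingale transforms of a Rademacher sequence*, Israel J. Math. **84** (1993).
19. B. Kostant, *On convexity, the Weyl group and the Iwasawa decomposition*, Ann. Sci. École Norm. Sup. **6** (1973).
20. R. P. Boas, *Entire Functions* (Academic Press, 1954), Ch. 11.
21. N. Bourbaki, *Lie Groups and Lie Algebras, Chapters 4–6* (Springer, 2002).
22. C. C. Moore, *Compactifications of symmetric spaces II: the Cartan domains*, Amer. J. Math. **86** (1964).
23. D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014), Ch. 5.
24. M. B. Marcus and G. Pisier, *Random Fourier Series with Applications to Harmonic Analysis* (Princeton, 1981).
25. R. Vershynin, *High-Dimensional Probability* (Cambridge, 2018).
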